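# The exact range of $L^p$-minimax exponents in regression with long-range dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fixed-design regression over Besov balls $\mathcal B^s_{\pi,r}$, $s>1/\pi$, with stationary Gaussian errors whose known correlations satisfy $\rho_m\sim Lm^{-\alpha}$, $0<\alpha<1$. Under this assumption Kulik and Raimondo obtained an $L^p$ rate $n^{-\gamma_0}$, up to logarithms. We determine all the minimax exponents that the assumption allows. For loss on an interior interval they fill an explicit interval $[\gamma_0,\gamma_1]$, and $\gamma_1>\gamma_0$ exactly when $\alpha\pi<1$ and the parameters lie in the sparse phase. For a covariance that we construct, a convex refinement of soft thresholding attains $\gamma_1$. When $\alpha>1/2$ this exponent exhibits a phase between the dense and sparse ones. For loss on all of $[0,1]$ the range is the same if $\alpha<1/2$, and reduces to $\{\gamma_0\}$ if $\alpha\ge1/2$.

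**Key words and phrases:** Besov classes, Fourier restriction, $\Lambda(q)$ sets, long range dependence, $L^p$ loss, minimax rates, sparse recovery, thresholding.

## 1 Introduction

Long-range dependence (LRD) in the errors slows down nonparametric regression. For quadratic loss this was quantified by Hall and Hart (1990), and over Besov classes by Wang (1996), Johnstone and Silverman (1997) and Li and Xiao (2007).

Kulik and Raimondo (2009) treated $L^p$ loss. Their bound for hard thresholding has a dense and a sparse phase, and in the discrete model it is stated for all Gaussian errors with $\rho_m\sim Lm^{-\alpha}$. Wishart (2013) and Kulik, Sapatinas and Wishart (2015) extended the rates to deconvolution. Lower bounds are given by Benhaddou, Kulik, Pensky and Sapatinas (2014) for quadratic loss, and by Benhaddou and Liu (2018) for $L^p$ loss under fractional noise. Schmidt-Hieber (2014) proved equivalence of the discrete and continuous models on Sobolev balls when the errors are exactly fractional Gaussian noise (FGN). None of these works improves the exponent of Kulik and Raimondo.

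A power law for the covariance does not force a power law for the spectrum (Gubner (2005)). We find exactly how much this freedom can improve the exponent. Our estimator recovers the Kulik–Raimondo rate for every admissible covariance, with one more logarithm on the elbow. In the sparse phase with $\alpha\pi<1$, it gains a power of $n$ for suitable covariances, provided that the loss is interior or $\alpha<1/2$. No covariance and no estimator can gain a larger power, and every smaller gain occurs.

Section 2 defines the model and the estimator. Section 3 states the results and credits the tools. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Non-parametric regression with LRD errors

Fix $0<\alpha<1$. Let $\mathcal C_\alpha$ be the set of correlation sequences such that, for some $L>0$,
$$\rho_m\sim Lm^{-\alpha}.\tag{2.1}$$
We observe
$$Y_i=f(i/n)+X_i,\qquad i=1,\dots,n,\tag{2.2}$$
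where $(X_i)$ is centred, stationary and Gaussian with covariance $\rho\in\mathcal C_\alpha$. Its $n\times n$ covariance matrix is $\Sigma$. Let $e(t)$ be the complex exponential of period one, so that $\rho_m=\int_{-1/2}^{1/2}e(m\omega)\mu(d\omega)$ for a spectral measure $\mu$. All bounds are for large $n$.

### 2.2 Besov classes and minimax exponents

Throughout, $1\le p,\pi<\infty$, $1\le r\le\infty$, $s>1/\pi$, and $M>s$ is an integer. Let $\mathcal B$ be a ball of fixed positive radius, centred at zero, in the periodic space $\mathcal B^s_{\pi,r}$. Its norm satisfies, for $N\ge1$,
$$\|f\|_{\mathcal B}\le C\big(N^s\|f\|_\pi+N^{s-M}\|f^{(M)}\|_\pi\big).\tag{2.3}$$
The loss is measured on $\mathcal J$, which is either $[0,1]$ or an *interior* interval, meaning a nondegenerate compact subinterval of $(0,1)$. Put
$$R_n(\hat f,\rho)=\sup_{f\in\mathcal B}\big(\mathrm E\|\hat f-f\|^p_{L^p(\mathcal J)}\big)^{1/p},\qquad R_n(\rho)=\inf_{\hat f}R_n(\hat f,\rho).$$
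The minimax exponent is $\Gamma(\rho)=\sup\{\gamma:R_n(\rho)=O(n^{-\gamma})\}$.

### 2.3 Non-linear multiscale estimation

Let $\kappa$ be smooth, positive on $(0,1)$ and zero elsewhere. Define filters by $B_0=\mathrm{Id}$ and
$$(B_jy)_i=\frac{\sum_a\kappa(2^{-j}a)y_{i+a}}{\sum_a\kappa(2^{-j}a)},\quad j\ge1,$$
$$A_j=\mathrm{Id}-(\mathrm{Id}-B_j)^M,\qquad D_j=A_{j-1}-A_j,\qquad S_j=A_{j-1}+A_j.$$
Let $J$ be the largest integer with $8M2^J\le n$, and let $m=\lfloor7n/8\rfloor$. Then $\mathrm{Id}=A_J^2+\sum_{j=1}^JS_jD_j$, and $D_j$ maps $\mathbb R^n$ to $\mathbb R^m$. Write $|y|_{u,I}=(n^{-1}\sum_{i\in I}|y_i|^u)^{1/u}$, omitting $I$ when $I=[1,m]$.

Set
$$\lambda_j=2\{(p+1)\operatorname{Var}(D_jX)_1\log n\}^{1/2},\qquad \mathcal E=\Big\{\Sigma^{1/2}\zeta:\sum_i\zeta_i^2\le4n\Big\}.$$
We estimate the noise at level $j$ by
$$\hat Z_j\in\operatorname{argmin}\{|D_jY-z|_\pi:\ z\in D_j\mathcal E,\ |z|_\infty\le\lambda_j\},\tag{2.4}$$
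taking the minimiser of least Euclidean norm. Without the constraint $z\in D_j\mathcal E$, the residual $D_jY-\hat Z_j$ would be the soft thresholding of $D_jY$.

For $i\le\lceil n/2\rceil$ put
$$\hat y_i=\Big(A_J^2Y+\sum_{j=1}^JS_j(D_jY-\hat Z_j)\Big)_i.$$
Obtain the other $\hat y_i$ in the same way from the reversed sample, and extend periodically. With $\phi,\psi$ the Meyer scaling function and wavelet, chosen in the Schwartz class, the estimator is
$$\hat f_n(x)=\sum_{i\in\mathbb Z}\hat y_i\,\phi(nx-i).\tag{2.5}$$

## 3 Regression with correlated errors

### 3.1 The exponents

Let
$$\gamma(x,y)=\frac{\alpha(s-x+y/p)}{2(s-x)+\alpha},\qquad \gamma_0=\min\{\gamma(0,0),\gamma(1/\pi,1)\}.$$
The exponent in Theorems 3.1 and 3.2 of Kulik and Raimondo (2009) is $p\gamma_0$, since their risk is the $p$th power of ours. Consider the condition
$$\alpha\pi<1\quad\text{and}\quad s<\frac\alpha2\Big(\frac p\pi-1\Big).\tag{3.1}$$
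Its second half defines the sparse phase and implies $p>2/\alpha$. Put $q=\max(2,1/\alpha)$. Under (3.1), define
$$d=\frac{\pi(q\alpha-1)}{q-\pi}\in[0,1),\qquad \gamma_1=\min\Big\{\gamma(d/\pi,d),\ \gamma(\alpha,1),\ s-\frac1\pi+\frac1p\Big\}.\tag{3.2}$$
If (3.1) fails, put $\gamma_1=\gamma_0$.

Under (3.1) we have $\gamma_1>\gamma_0$. Indeed, $\gamma(y/\pi,y)$ and $\gamma(x,1)$ then decrease strictly in $y$ and $x$, and $s-1/\pi+1/p>\gamma(1/\pi,1)$.

### 3.2 Rate results

Both theorems are under the assumptions of Section 2.

**Theorem 3.1** *Consider (2.2) and the estimator (2.5).*

*(i) For every $\rho\in\mathcal C_\alpha$,*
$$R_n(\hat f_n,\rho)\le C\big((\log n)^{1/\alpha}/n\big)^{\gamma_0},$$
*with an additional factor $\log n$ if $s=\frac\alpha2(\frac p\pi-1)$.*

*(ii) There is $\rho^*\in\mathcal C_\alpha$, depending only on $\alpha$, such that*
$$R_n(\hat f_n,\rho^*)\le n^{-\gamma_1+o(1)}$$
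*whenever $\mathcal J$ is interior or $\alpha<1/2$.*

**Theorem 3.2** *(i) For every $\rho\in\mathcal C_\alpha$, $R_n(\rho)\ge n^{-\gamma_1-o(1)}$.*

*(ii) If $\mathcal J$ is interior or $\alpha<1/2$, then*
$$\{\Gamma(\rho):\rho\in\mathcal C_\alpha\}=[\gamma_0,\gamma_1].$$
*Each value is attained with a positive spectral density whose logarithm is integrable.*

*(iii) If $\mathcal J=[0,1]$ and $\alpha\ge1/2$, then $R_n(\rho)=n^{-\gamma_0+o(1)}$ for every $\rho\in\mathcal C_\alpha$.*

**Remark 3.1** For $\alpha\le1/2$ we have $d=0$. Under (3.1), $\gamma_1$ is then obtained from $\gamma_0$ by replacing $\pi$ with $1/\alpha$, subject to the sampling limit $s-1/\pi+1/p$. For $(\alpha,\pi,s,p)=(1/3,1,6/5,24)$ the exponent rises from $29/264$ to the dense value $6/41$.

**Remark 3.2** For $\alpha>1/2$ and $\alpha\pi<1$, the first term of (3.2) is the smallest just beyond the old elbow. In this intermediate phase the hardest functions have $N^{1-d}$ peaks of width $1/N$. For $(\alpha,\pi,s,p)=(2/3,1,3/2,8)$ the interior exponents fill $[1/4,29/108]$. The collapse in Theorem 3.2(iii) is thus caused entirely by the ends of the sample.

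**Remark 3.3** The estimator adapts to $s<M$, to $r$ and to the radius, but it uses $\rho$, $\pi$ and $p$. The errors in Theorem 3.2(ii) are causal Gaussian moving averages, but they are specially constructed. When the spectral density is at least $c|\omega|^{\alpha-1}$, as for FGN, the exponent is $\gamma_0$; see (4.10). We do not treat $\alpha=1$ or $s=1/\pi$.

**Remark 3.4** Kulik and Raimondo (2009, Remark 3.4) asked whether (2.2) and the continuous FGN model have equivalent $L^p$ minimax risks. In the continuous model, a smooth bump of width $1/N$ and height $(N/n)^{\alpha/2}$ has squared Cameron–Martin norm at most $Cn^\alpha\int|\hat f(\xi)|^2|\xi|^{1-\alpha}d\xi\le C$. The two-point bound therefore limits its exponent to $\gamma(1/\pi,1)$. Under (3.1) with $\alpha<1/2$, the answer is negative for $\rho^*$.

### 3.3 Connection with sparse recovery

The gain arises because noise with suitable spectral gaps cannot imitate an isolated peak. This is the principle behind Logan's phenomenon and $\ell^1$ recovery; see Donoho and Stark (1989), and Iosevich and Mayeli (2023) for its link with restriction estimates.

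For $\alpha<1/2$ our spectral blocks adapt the random Cantor sets and decoupling argument of Łaba and Wang (2018), which rest on Bourgain (1989). For $\alpha\ge1/2$ they use Rudelson and Vershynin (2008). The reduction to deterministic noise follows Donoho, Johnstone, Kerkyacharian and Picard (1995). The outer functions used at the ends of the sample come from Szegő's prediction theory.

## References

Benhaddou, R., Kulik, R., Pensky, M. and Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. *J. Statist. Plann. Inference* **148**, 1–19.

Benhaddou, R. and Liu, Q. (2018). Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. arXiv:1812.07479.

Bourgain, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.* **162**, 227–245.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B* **57**, 301–369.

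Donoho, D.L. and Stark, P.B. (1989). Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49**, 906–931.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gubner, J.A. (2005). Theorems and fallacies in the theory of long-range-dependent processes. *IEEE Trans. Inform. Theory* **51**, 1234–1239.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stoch. Proc. Appl.* **36**, 339–351.

Iosevich, A. and Mayeli, A. (2023). Uncertainty principles on finite abelian groups, restriction theory, and applications to sparse signal recovery. arXiv:2311.04331.

Johnstone, I.M. and Silverman, B.W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59**, 319–351.

Kulik, R. and Raimondo, M. (2009). $L^p$-wavelet regression with correlated errors and inverse problems. *Statist. Sinica* **19**, 1479–1489.

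Kulik, R., Sapatinas, T. and Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. *Appl. Comput. Harmon. Anal.* **38**, 357–384.

Łaba, I. and Wang, H. (2018). Decoupling and near-optimal restriction estimates for Cantor sets. *Int. Math. Res. Not.*; arXiv:1607.08302.

Li, L. and Xiao, Y. (2007). On the minimax optimality of block thresholded wavelet estimators with long memory data. *J. Statist. Plann. Inference* **137**, 2850–2869.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61**, 1025–1045.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.* **42**, 2557–2585.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* **24**, 466–484.

Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. *J. Statist. Plann. Inference* **143**, 867–881.

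## 4 Appendix: proof of Theorems 3.1 and 3.2

We use the classical Bernstein, Nikolskii and Plancherel–Pólya inequalities for band-limited functions. In particular, if $g$ has spectrum in an interval of length $\delta$, then $\|g\|_v\le C\delta^{1/u-1/v}\|g\|_u$ for $1\le u\le v$. If $\delta\le1$, then $\|g\|_{\ell^u(\mathbb Z)}\le C\|g\|_u$. These two norms are equivalent for spectra in $[-1/4,1/4]$.

The closed $\delta$-neighbourhood of a set $E$ is $E_\delta$. Note that $\gamma_0\le\gamma_1\le\gamma(0,0)<\alpha/2$.

### 4.1 Level-wise error bounds

Write $f=\sum_{l\ge0}f_l$, where $f_l$ is a trigonometric polynomial of degree at most $C2^l$ and $\|f_l\|_\pi\le C2^{-ls}$. The samples of a trigonometric polynomial $T$ of degree $h$ satisfy $|T|_{\pi,[1,n]}\le C(1+h/n)^{1/\pi}\|T\|_\pi$. With $N_j=n2^{-j}$, Bernstein's inequality gives
$$|D_jf|_\pi\le C\sum_l\min(1,2^l/N_j)^M(1+2^l/n)^{1/\pi}2^{-ls}\le CN_j^{-s}.\tag{4.1}$$

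The map (2.5) is bounded from $|\cdot|_{p,[1,n]}$ to $L^p$ and reproduces polynomials of degree at most $n/3$. Applied to the exact samples of $f$, it therefore has error at most
$$C\sum_{2^l>cn}\big\{2^{l(1/\pi-1/p)_+}+n^{(1/\pi-1/p)_+}(2^l/n)^{1/\pi}\big\}2^{-ls}\le Cn^{-s+(1/\pi-1/p)_+}\le Cn^{-\gamma_1}.$$
By symmetry it remains to bound, on the left half of the grid,
$$\hat y-f=A_J^2X+\sum_jS_j\varepsilon_j,\qquad \varepsilon_j=D_jX-\hat Z_j.$$

By (2.1), $\operatorname{Var}(B_jX)_1\le C2^{-j\alpha}$. Since $A_j$ is a polynomial in $B_j$ without constant term, the same bound holds for $A_j$, $A_j^2$ and $D_j$. Thus $A_J^2X$ contributes $O(n^{-\alpha/2})$ to the risk.

Let $\mathcal G$ be the event that $X\in\mathcal E$ and $|D_jX|_\infty\le\lambda_j$ for all $j$. Gaussian tail bounds give $\mathrm P(\mathcal G^c)=O(n^{-2p})$. We always have $|\varepsilon_j|_\infty\le\lambda_j+|D_jX|_\infty$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $n^{-1+o(1)}$.

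On $\mathcal G$ the vector $D_jX$ is feasible in (2.4), so $|\varepsilon_j|_\pi\le2|D_jf|_\pi$. Writing $N=N_j$, $H=(N/n)^{\alpha/2}\sqrt{\log n}$ and $b=N^{-s}$, we obtain
$$|\varepsilon_j|_\infty\le CH,\qquad|\varepsilon_j|_\pi\le Cb,\qquad\varepsilon_j\in2D_j\mathcal E.\tag{4.2}$$

The kernel of $S_j$ is supported in $[0,M2^j]$ and bounded by $C2^{-j}$. If $p\le\pi$, the $p$-norm of $S_j\varepsilon_j$ is at most $C\min(H,b)$. If $p>\pi$, Hölder's and Young's inequalities bound it by
$$C\min\{H,\ H^{1-\pi/p}b^{\pi/p},\ bN^{1/\pi-1/p}\}.\tag{4.3}$$
At the value of $N$ where $H=bN^x$,
$$HN^{-y/p}=\big((\log n)^{1/\alpha}/n\big)^{\gamma(x,y)}.\tag{4.4}$$
Consecutive terms of (4.3) cross at the values (4.4) with $(x,y)=(0,0)$ and $(1/\pi,1)$. The first term increases geometrically over dyadic $N$, and the last decreases geometrically. The middle term is also geometric, and is constant only on the elbow. Summing over $j$ proves Theorem 3.1(i). $\square$

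### 4.2 Spectral blocks

We use two published results.

**(B)** (Bourgain (1989).) For $q>2$ there are $c,C>0$ such that, for all large $D$, some $\Lambda\subset\{0,\dots,D-1\}$ with $|\Lambda|\ge cD^{2/q}$ satisfies
$$\Big\|\sum_{a\in\Lambda}x_ae(a\,\cdot)\Big\|_{L^q[0,1]}\le C\Big(\sum|x_a|^2\Big)^{1/2}\quad\text{for all }(x_a).$$
We may take $c=4$, at the cost of a larger $C$. To do so, join $h$ disjoint translates of the set for $\lfloor D/h\rfloor$, with $h$ large and fixed.

**(RV)** (Rudelson and Vershynin (2008); see Foucart and Rauhut (2013), Theorems 12.31 and 6.12.) Draw $h\le N$ points independently and uniformly from $\mathbb Z/N\mathbb Z$. With probability tending to one as $N\to\infty$, every $x\in\mathbb C^N$ whose discrete Fourier transform vanishes at these points satisfies
$$\|x\|_{\ell^2}\le Ch^{-1/2}(\log N)^2\|x\|_{\ell^1}.$$

Put $\Phi(t)=(1+|t|)^{-\alpha}\log^{-2}(2+|t|)$.

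**Lemma 4.1** *For every $\eta>0$ there is $C_\eta$ with the following property. For every $\delta_*>0$ there is a step function $v\ge0$, supported in $[1/C_\eta,1-1/C_\eta]$, such that*

*(a) $|\hat v(t)-\hat1_{[0,1]}(t)|\le\eta\Phi(t)$ for all real $t$;*

*(b) $\|g\|_q\le C_\eta\delta^{1-\alpha-\eta}\|g\|_1$ whenever $\delta_*\le\delta\le1$ and $g\in L^1(\mathbb R)$ has spectrum in $(\operatorname{supp}v)_\delta$.*

*Proof. Construction.* Let $1/\delta_0$ be a large integer and $v_0=1_{[\delta_0,1-\delta_0]}$. We construct functions $v_k$, constant on cells of length $\delta_k$, with decreasing supports. We take $v=v_k$ for some $k\ge1$ with $\delta_k\le\delta_*$.

If $\alpha<1/2$, fix a large $D$, take $\Lambda$ from (B), and let $\delta_k=D^{-k}\delta_0$. Divide each surviving cell into $D$ parts. Keep those indexed by a uniformly random cyclic shift of $\Lambda$, independently between cells, and multiply the density by $D/|\Lambda|$. Let $P_{k-1}$ be the number of surviving cells before step $k$, and put $\sigma_k=P_{k-1}^{-1/2}$. Since $|\Lambda|\ge4D^{2\alpha}$,
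$$\sigma_k\le C_D\,\delta_0^{1/2-\alpha}2^{-k}\delta_k^\alpha.$$

If $\alpha\ge1/2$, let $\delta_k=2^{-k}\delta_0$. Draw
$$h_k=\lceil\delta_k^{2\alpha-2}\log^{-10}(1/\delta_k)\rceil$$
cells of $[0,1]$ independently and uniformly. Delete them and their two cyclic neighbours, and divide the density by the probability that a given cell escapes deletion. As $\sum h_k\delta_k$ is small, $v_k\le2$. Put $\sigma_k=h_k^{1/2}\delta_k$.

*Proof of (a).* In both cases $\mathrm E(v_k\mid v_{k-1})=v_{k-1}$, and
$$\sigma_k\le C\delta_k^\alpha\log^{-5}(1/\delta_k)$$
with $C$ independent of $k$ and $\delta_0$. As a function of the independent choices at step $k$, $\hat v_k(t)$ has bounded differences whose squares sum to at most $C\sigma_k^2\min\{1,(\delta_k|t|)^{-2}\}$. McDiarmid's inequality and a union bound give, with probability at least $3/4$, for all $t\in\mathbb Z/4$,
$$|\hat v_k(t)-\hat v_{k-1}(t)|\le C\sigma_k\min\{1,(\delta_k|t|)^{-1}\}\sqrt{\log(2+|t|)}\le\frac{C\Phi(t)}{\log^2(1/\delta_k)}.$$
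At each step fix such an outcome. When $\alpha\ge1/2$, require also that the drawn cells satisfy (RV).

The sum over $k$ is at most $C\Phi(t)/\log(1/\delta_0)$. Moreover $|\hat v_0-\hat1_{[0,1]}|\le C\min(\delta_0,1/|t|)$, which is $o(1)\Phi(t)$ as $\delta_0\to0$. To pass to real $t$, use
$$\hat u(t)=\tfrac14\sum_l\hat\chi(t-l/4)\hat u(l/4),$$
valid for $u$ supported in $[0,1]$ and a smooth $\chi$ equal to one there and supported in $(-1,2)$. This proves (a) for small $\delta_0$.

*Proof of (b).* Nikolskii's inequality covers $\delta>\delta_1$. So let $\delta_{k+1}<\delta\le\delta_k$ with $k\ge1$.

Suppose $\alpha\ge1/2$ and put $N=1/\delta_k$. Then $\hat g$ is supported in $[0,1]$ and vanishes on every cell drawn at step $k$. For $\tau\in[0,1]$ set
$$x_\tau(l)=\sum_{t\equiv l\ (\mathrm{mod}\ N)}g(t)e(-t\tau/N).$$
Its discrete Fourier transform at $a$ is $\hat g((a+\tau)/N)$. Also $\|x_\tau\|_{\ell^1}\le C\|g\|_1$ and $\int_0^1\|x_\tau\|_{\ell^2}^2d\tau=\|g\|_2^2$. Now (RV) gives (b).

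Suppose $\alpha<1/2$. Every cyclic shift $\Lambda'$ of $\Lambda$ satisfies the inequality in (B) with constant $2C$. For functions $u_a$ with spectrum in $[0,1]$, we claim that
$$\Big\|\sum_{a\in\Lambda'}e(a\,\cdot)u_a\Big\|_q\le C_q\Big(\sum_a\|u_a\|_q^2\Big)^{1/2},\tag{4.5}$$
with $C_q$ independent of $D$. Expand each $u_a$ in its Taylor series on $[l,l+1]$, apply (B) to each order, and sum over $l$ by Minkowski's inequality. The left side is at most
$$C\sum_{h\ge0}\frac1{h!}\Big(\sum_a\|u_a^{(h)}\|^2_{\ell^q(\mathbb Z)}\Big)^{1/2}.$$
Since $\|u_a^{(h)}\|_{\ell^q}\le C^{h+1}\|u_a\|_q$, the claim follows.

Rescale (4.5) and iterate it $k$ times. Then apply Nikolskii's inequality on each cell, and Plancherel's identity. For spectra in $\operatorname{supp}v_k$ this gives
$$\|g\|_q\le C\delta_0^{-1/2}C_q^k\delta_k^{1/2-1/q}\|g\|_2.$$
The set $(\operatorname{supp}v)_\delta$ is covered by three translates of $\operatorname{supp}v_k$. Put $\theta=(1/2-1/q)/(1-1/q)$ and choose $D$ with $C_q\le D^{\theta\eta}$. Then $\|g\|_q\le C_\eta\delta^{1/2-1/q-\theta\eta}\|g\|_2$. Hölder's inequality $\|g\|_2\le\|g\|_1^\theta\|g\|_q^{1-\theta}$ yields (b). $\square$

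### 4.3 The extremal spectrum

Choose $\eta_i\to0$ so slowly that $C_{\eta_i}\le Ci$. Let $v^{(i)}$ be given by Lemma 4.1 with $\eta=\eta_i$ and $\delta_*=2^{-i^2}$. Define
$$w_*(\omega)=|\omega|^{\alpha-1}v^{(i)}(2^{i+1}|\omega|-1),\qquad 2^{-i-1}<|\omega|\le2^{-i},\quad i\ge1.$$

The $l$th Fourier coefficient of $|\omega|^{\alpha-1}$ is asymptotic to $c_\alpha l^{-\alpha}$, with $c_\alpha>0$. Multiplication by $(1+\xi)^{\alpha-1}$ on $[0,1]$ preserves the bound (a) up to a constant, since it acts on Fourier transforms by convolution with a Schwartz function. Hence the $l$th coefficient of $w_*-|\omega|^{\alpha-1}$ has modulus at most
$$C\sum_i2^{-i\alpha}\eta_i\Phi(2^{-i}l)\le Cl^{-\alpha}\sum_i\frac{\eta_i}{(1+|i-\log_2l|)^2}=o(l^{-\alpha}).$$

Let $\rho^*$ and $\rho^{(\beta)}$, $\beta\ge\alpha$, have spectral densities proportional to
$$w_*+\exp(-\log^2|\omega|)\qquad\text{and}\qquad w_*+|\omega|^{\beta-1},$$
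respectively. The added terms have Fourier coefficients $O(1/l)$ and $O(l^{-\min(\beta,1)})$, so all these sequences belong to $\mathcal C_\alpha$. The densities are positive and have integrable logarithms.

Fix $\eta>0$. Let $1/n\le\delta\le\omega_0\le n^{-\eta}$ and $E=\operatorname{supp}w_*\cap[-\omega_0,\omega_0]$. We claim that every $g\in L^1(\mathbb R)$ with spectrum in $E_\delta$ satisfies
$$\|g\|_q\le n^{o(1)}\delta^{1-\alpha}\omega_0^{\alpha-1/q}\|g\|_1.\tag{4.6}$$

Consider a positive or negative dyadic band that meets $E$ and has $2^{-i}\ge\delta\log^2n$. Then $i\asymp\log n$. The part of $E_\delta$ arising from this band is separated from the rest by a gap of relative size at least $c/i$. A trapezoidal multiplier extracts the corresponding component $g_i$, with $\|g_i\|_1\le Ci\|g\|_1$. Since $2^{-i^2}\le1/n$, Lemma 4.1(b) applies after rescaling and gives
$$\|g_i\|_q\le n^{o(1)}\delta^{1-\alpha}2^{-i(\alpha-1/q)}\|g\|_1.$$
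There are $O(\log n)$ such components. The remainder has $L^1$ norm at most $n^{o(1)}\|g\|_1$ and spectrum in an interval of length $C\delta\log^2n$, so Nikolskii's inequality applies to it. As $\alpha\ge1/q$, this proves (4.6).

### 4.4 Norm comparison for filtered noise

**Lemma 4.2** *Let $0<\eta<1/4$, and let $\rho$ be $\rho^*$ or $\rho^{(\beta)}$ with $\beta\ge(2s+1)/\eta$. Let $I=[\tau n,3n/4]$ with $\tau>0$ fixed. If $\alpha<1/2$, we may also take $I=[1,m]$. Then, for $n^{2\eta}\le2^j\le2^J$ and $z\in2D_j\mathcal E$,*
$$|z|_{q,I}\le Cn^{c_q\eta}N_j^{\alpha-1/q}\big(|z|_1+n^{-s}\big),$$
*where $c_q$ depends only on $q$.*

*Proof.* An element of $2\mathcal E$ is $\Sigma a$ with $a^T\Sigma a\le16n$. Its coordinates are therefore $\int e(i\omega)u(\omega)\mu(d\omega)$, with $\|u\|_{L^2(\mu)}\le4\sqrt n$. The multiplier of $D_j$ is $O((1+2^j|\omega|)^{-A})$ for every $A$.

Put $\omega_0=2^{-j}n^\eta$. Frequencies beyond $\omega_0$ contribute $O(n^{-s})$ to $z$. Below $\omega_0$, the term added to $w_*$ contributes at most $C\sqrt n\,\omega_0^{(2s+1)/(2\eta)}\le Cn^{-s}$. Thus $z_i=g(i)+O(n^{-s})$, where $g(t)=\int e(t\omega)\nu(d\omega)$ and $\nu$ is a measure on $E$ of total variation at most $C\sqrt n$.

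*Interior intervals.* Let $T=n^{1-\eta/2}$ and $\delta=n^{-1+\eta}$. Let $I'$ and $I^+$ be the enlargements of $I$ by $T/2$ and $T$. The bounded window $W=1_{I'}*\delta\phi(\delta\,\cdot)$ exceeds $1/2$ on $I$, and $\sum_{i\notin I^+}|W(i)|$ is smaller than any power of $1/n$. The spectrum of $gW$ lies in $E_\delta$. By (4.6) and sampling,
$$|g|_{q,I}\le Cn^{2\eta}N_j^{\alpha-1/q}\big(|g|_{1,I^+}+n^{-s}\big).\tag{4.7}$$
This holds for both choices of $I$. It settles the first, where $I^+\subset[1,m]$.

*The whole sample.* Let $\alpha=1/q<1/2$, $\delta'=n^{-1+\eta/4}$ and $\Omega=E_{\delta'}$. We first show that $\Omega$ is thin at scale $1/T$. For an interval $U$ of length $1/T$, consider
$$\phi(\delta't)\int_{\Omega\cap U}e(t\omega)\,d\omega.$$
This function has spectrum in $E_{2\delta'}$. Its modulus is at least $c|\Omega\cap U|$ for $|t|\le T/4$, and its $L^1$ norm is at most $C(|\Omega\cap U|/\delta')^{1/2}$ by Cauchy–Schwarz. So (4.6) gives
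$$T|\Omega\cap U|\le n^{o(1)}(T\delta')^{1-2/q}\le n^{-c}.\tag{4.8}$$

Let $O$ be the outer function in the unit disc with boundary modulus $n^{-s-1}$ on $\Omega$ and $1$ elsewhere. Then $\log|O|$ is $-(s+1)\log n$ times the Poisson integral of $1_\Omega$. By (4.8), $|O|\ge1/2$ on the circle of radius $1-1/T$.

Take a smooth $0\le V\le1$, supported in $(0,3)$ and equal to one on $[1,2]$. Put $G_i=g(i)V(i/m)$ and $F(\zeta)=\sum_{i\ge1}G_{m+i}\zeta^i$. The Fourier series of $G$ is $O(n^{-s})$ off $\Omega$. Subtracting its terms with $i\le m$ gives
$$\|F\|_{L^2(\Omega^c)}\le\|g\|_{\ell^2[1,m]}+Cn^{-s}.$$
Also $\|F\|_{L^2}\le Cn$. Hence $\|OF\|_{H^2}\le\|g\|_{\ell^2[1,m]}+Cn^{-s}$. Parseval's identity on the circle of radius $1-1/T$ now yields
$$\|g\|_{\ell^2(m,m+T]}\le C\big(\|g\|_{\ell^2[1,m]}+n^{-s}\big).$$

The same argument applies at the left end. Thus $|g|_{1,I^+}\le C(|g|_2+n^{-s})$, and (4.7) gives $|g|_q\le Cn^{2\eta}(|g|_2+n^{-s})$. Finally use $|g|_2\le|g|_1^\theta|g|_q^{1-\theta}$. $\square$

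### 4.5 Lower bounds

**Lemma 4.3** *Let $F$ be a centred Gaussian random function with $\mathrm E\|F\|_{\mathcal B}\le C$ and*
$$\operatorname{Cov}(F(i/n))_{i\le n}\preceq C(\Sigma+n^{-2s-4}\mathrm{Id}).$$
*Then $R_n(\rho)\ge c\,\mathrm E\|F\|_{L^p(\mathcal J)}-1/n$.*

*Proof.* After multiplying $F$ by a constant, we may assume that both constants $C$ are small. Let $W$ interpolate independent $N(0,n^{-2s-4})$ variables on the grid by disjoint smooth bumps of width $1/n$. By (2.3), $\mathrm E\|W\|_{\mathcal B}=O(n^{-2})$.

Take $F,W,X$ independent and let $Y$ be the data for $f=F+W$. Jointly with $F$, the vector $Y$ has the law of the samples of $F+F'$ plus an independent Gaussian vector, where $F'$ is an independent copy of $F$. Write $\|\cdot\|$ for the loss norm and put $t=\mathrm E\|F\|/4$. Exchanging $F$ and $F'$ shows that, for any estimator,
$$2\mathrm P(\|\hat f-F\|\ge t)\ge\mathrm P(\|F-F'\|\ge2t)\ge c_1.$$
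Here $c_1>0$ is universal, by the Paley–Zygmund inequality and the equivalence of moments of Gaussian norms.

By Markov's inequality, with probability at least $c_1/4$ we have simultaneously $\|\hat f-F\|\ge t$, $F+W\in\mathcal B$ and $\|W\|\le1/n$. Conditioning on $(F,W)$ proves the lemma. $\square$

**Lemma 4.4** *For every $\rho\in\mathcal C_\alpha$, $R_n(\rho)\ge n^{-\gamma_1-o(1)}$.*

*Proof.* A bump between two grid points in $\mathcal J$, of height $cn^{1/\pi-s}$, belongs to $\mathcal B$ and leaves the data unchanged. Hence $R_n(\rho)\ge cn^{-(s-1/\pi+1/p)}$.

For the other bounds let $N=n^{\alpha/(2(s-x)+\alpha)}$ and $\ell=n/N$, where $x\le1/\pi$ is specified below. Take a nonzero even smooth $0\le\chi\le1$, supported in $[-1,1]$, with $\hat\chi\ge0$. Expanding in a Fourier series gives
$$\int e(t\ell\omega)\chi(\ell\omega)\mu(d\omega)=\ell^{-1}\sum_l\rho_l\,\hat\chi(t-l/\ell).$$
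By (2.1), this is of exact order $\ell^{-\alpha}$ at $t=0$, and it and each of its derivatives are $O(\ell^{-\alpha}(1+|t|)^{-\alpha})$. Dividing by the value at zero gives a covariance function $K$ with
$$K(0)=1,\qquad|K^{(h)}(t)|\le C_h(1+|t|)^{-\alpha}.$$

Let $Z$ be the smooth stationary Gaussian process with covariance $K$. Let $Z_0(t)$ be the projection of $Z(t)$ onto a Gaussian subspace $\mathcal H$ orthogonal to the $2M$ variables $Z^{(h)}(0),Z^{(h)}(N)$, $0\le h<M$. Then $F=\ell^{-\alpha/2}Z_0(N\,\cdot)$ extends periodically with $M$ weak derivatives. Since $\chi\le1$, it satisfies the covariance condition of Lemma 4.3. Suppose that, for $h=0,M$,
$$\|\operatorname{sd}Z_0^{(h)}\|_{L^\pi[0,N]}\le CN^{1/\pi-x},\qquad\mathrm E\|Z_0\|_{L^p(N\mathcal J)}\ge cN^{(1-y)/p}.\tag{4.9}$$
Then (2.3) and Lemma 4.3 give $R_n(\rho)\ge cn^{-\gamma(x,y)}-1/n$.

*Dense perturbations.* Let $\mathcal H$ be the full orthogonal complement of the $2M$ variables. The covariance operator of $Z$ on $L^2[0,N]$ has norm $O(N^{1-\alpha})$. It dominates that of $Z-Z_0$, which has rank at most $2M$. Hence $\int_0^N\operatorname{Var}(Z-Z_0)=o(N)$, and (4.9) holds with $(x,y)=(0,0)$.

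*Clusters of peaks.* Take $k=8M$ or, when $\alpha>1/2$ and (3.1) holds, $k=\lceil N^{1-d}\rceil$. Place $t_1,\dots,t_k$ in the middle of $N\mathcal J$, with a large constant spacing. The matrix $\mathbf K=(K(t_l-t_{l'}))$ then satisfies $\|\mathbf K-\mathrm{Id}\|_{HS}^2\le k/16$. So at least $3k/4$ of its eigenvalues are at least $1/2$.

Within the span of these eigenvectors, impose the $2M$ orthogonality conditions on $\sum a_lZ(t_l)$. This leaves a space $\mathcal V$ of dimension at least $k/2$. Take $\mathcal H=\{\sum a_lZ(t_l):a\in\mathcal V\}$. Then
$$\operatorname{Var}Z_0^{(h)}(t)=\sup_{a\in\mathcal V\setminus\{0\}}\frac{(\sum_la_lK^{(h)}(t-t_l))^2}{a^T\mathbf Ka}\le C\sum_l(1+|t-t_l|)^{-2\alpha}.$$
For a $\mathbf K$-orthonormal basis $(a^i)$ of $\mathcal V$,
$$\sum_l\operatorname{Var}Z_0(t_l)=\sum_i\|\mathbf Ka^i\|_{\ell^2}^2\ge k/4.$$
The function $\operatorname{sd}Z_0$ is bounded by one and uniformly Lipschitz, so its integral over the cluster is at least $ck$. By Hölder's inequality, $\mathrm E\|Z_0\|_{L^p(N\mathcal J)}\ge ck^{1/p}$.

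If $\alpha\pi<1$, the first norm in (4.9) is at most $C(k^{1/\pi}+k^{1/2}N^{1/\pi-\alpha})$. The two choices of $k$ give (4.9) with $(x,y)=(\alpha,1)$ and $(d/\pi,d)$.

If $\alpha\pi\ge1$, take $k=8M$. That norm is then $O(\log n)$, and we use $F/\log n$ with $(x,y)=(1/\pi,1)$. These bounds cover every term in $\gamma_1$. $\square$

If a covariance matrix $\Sigma$ has spectral density $w$, Cauchy–Schwarz gives, for real $u\in\ell^2(\mathbb Z)$,
$$(u_iu_{i'})_{1\le i,i'\le n}\preceq\Big(\int|\hat u|^2/w\Big)\Sigma.\tag{4.10}$$
When $w\ge c|\omega|^{\alpha-1}$, the integral is bounded for the samples of a smooth bump of width $1/N$ and height $\ell^{-\alpha/2}$. Take $x=1/\pi$ in the definition of $N$, place the bump in $\mathcal J$, and multiply it by a standard normal variable. Lemma 4.3, the dense bound and Theorem 3.1(i) then show that $\Gamma(\rho)=\gamma_0$.

### 4.6 A lower bound at the end of the sample

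**Lemma 4.5** *If $\alpha\ge1/2$ and $\mathcal J=[0,1]$, then $R_n(\rho)\ge n^{-\gamma_0-o(1)}$ for every $\rho\in\mathcal C_\alpha$.*

*Proof.* By Lemma 4.4 we may assume $\gamma_0=\gamma(1/\pi,1)$. Fix a small $\eta>0$ and an integer $A\ge2s+6$. Put $N_0=n^{\alpha/(2(s-1/\pi)+\alpha)}$ and $\ell_0=n/N_0$.

*A band with few gaps.* Let $w\ge0$ be the Fejér mean of $\mu$ of order $n^A$. The covariance matrix of $w+n^{-A}$ is dominated by $\Sigma+2n^{2-A}\mathrm{Id}$.

Subtract from $w$ the same Fejér mean of $(L/c_\alpha)|\omega|^{\alpha-1}$. The difference has Fourier coefficients $o(|l|^{-\alpha})$, uniformly in $n$. Its terms with $|l|\le\ell_0$ sum to $o(\ell_0^{1-\alpha})$ uniformly in $\omega$. The remainder $\Delta$ has squared $L^2$ norm $o(\ell_0^{1-2\alpha})$ if $\alpha>1/2$, and $o(\log n)$ if $\alpha=1/2$. Hence some $\ell\in[\ell_0,\ell_0n^\eta]$ satisfies
$$\int_{1/3\le\ell|\omega|\le4/3}\Delta^2=o(\ell^{1-2\alpha}).$$
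For $\alpha>1/2$ take $\ell=\ell_0$. For $\alpha=1/2$ choose the best of the non-overlapping bands with $\ell=4^h\ell_0$, whose number is of order $\log n$.

By Chebyshev's inequality, for a small $c>0$ the symmetric set
$$\Omega=\{\xi:\ 1/3\le|\xi|\le4/3,\ w(\xi/\ell)<c\ell^{1-\alpha}\}$$
has measure $o(1)$.

*A one-sided perturbation.* Let $O$ be the outer function with boundary modulus $n^{-A}$ on $\Omega$ modulo one, modulus $1$ elsewhere, and $O(0)>0$. The Taylor coefficients of $\log O$ are real and $o(\log n)$. The first $2M+1$ coefficients of $1/O$ are therefore at most $n^{o(1)}$ in modulus.

For a real polynomial $P$ of degree at most $2M$ with unit coefficient vector, write
$$O(\zeta)P(\zeta)=\sum_{l\ge0}c_l\zeta^l,\qquad G(t)=\sum_{l\ge0}c_l\psi(t-l).$$
Then $\sum c_l^2\le1$, and $P=(OP)/O$ implies $\max_{l\le2M}|c_l|\ge n^{-o(1)}$. Put $T=n^\eta$ and $N=n/\ell$, so that $N\ge2T$ for small $\eta$. Choose $P$ to satisfy the $2M$ linear conditions
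$$G^{(h)}(T)=G^{(h)}(T-N)=0,\qquad0\le h<M.$$

The function $G$ and its derivatives are bounded, and decay rapidly as $t\to-\infty$, uniformly in $n$. Their $L^\pi[T-N,T]$ norms are thus $O(T)$. Since $c_l=\int G(t)\psi(t-l)dt$, we also have $\int_{-T}^T|G|\ge n^{-o(1)}$.

With $\zeta_0$ standard normal, set
$$F(u)=\zeta_0T^{-1}\ell^{-\alpha/2}G(T-N+Nu),\qquad0\le u\le1.$$
By (2.3) and $N\le N_0$, we have $\mathrm E\|F\|_{\mathcal B}\le C$. Also $\mathrm E\|F\|_p\ge n^{-\gamma_0-3\eta}$.

Finally, $\hat G(\xi)=\hat\psi(\xi)(OP)(e(-\xi))$ is supported in $1/3\le|\xi|\le4/3$. It is bounded, and is $O(n^{-A})$ on $\Omega$. Hence
$$\int\frac{|\ell\hat G(\ell\omega)|^2}{w(\omega)+n^{-A}}\,d\omega\le C\ell(\ell^{\alpha-1}+n^{-A})\le C\ell^\alpha.$$
By (4.10), $F$ satisfies the covariance condition of Lemma 4.3. Since $\eta$ is arbitrary, the lemma follows. $\square$

### 4.7 Completion of the proofs

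Theorem 3.1(i) was proved in Section 4.1. Together with Lemmas 4.4 and 4.5, it gives parts (i) and (iii) of Theorem 3.2. It also settles the remaining assertions when $\gamma_1=\gamma_0$. So assume (3.1), which implies $p>q$, and let $\mathcal J$ be interior or $\alpha<1/2$.

*The improved upper bound.* Let $\eta$ and $\rho$ be as in Lemma 4.2, and work on $\mathcal G$. For interior $\mathcal J$ and small $\tau$, the rapid decay of $\phi$ and (4.2) show that grid points $i<\tau n$ contribute a negligible error. It therefore suffices to control $\varepsilon_j$ on the interval $I$ of that lemma.

By (4.3), the levels with $2^j<n^{2\eta}$ contribute $O(n^{-(1-2\eta)(s-1/\pi+1/p)})$. At the other levels, (4.2) and Lemma 4.2 give
$$|\varepsilon_j|_{q,I}\le Cn^{c_q\eta}\,bN^{\alpha-1/q}.$$
Hölder's and Young's inequalities then improve (4.3) to
$$Cn^{c_q\eta}\min\big\{H,\ H^{1-\pi/p}b^{\pi/p},\ H^{1-q/p}(bN^{\alpha-1/q})^{q/p},\ bN^{\alpha-1/p}\big\}.$$
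Consecutive terms cross where $H=bN^x$, for $x=0$, $d/\pi$ and $\alpha$, and $0\le d/\pi<\alpha$. Their values there are (4.4) with $y=0$, $d$ and $1$. Each term is a power of $N$, with the first increasing and the last decreasing. The minimum is thus bounded by the largest crossing value. Summing over levels,
$$R_n(\hat f_n,\rho)\le n^{-\gamma_1+C'\eta},\tag{4.11}$$
where $C'$ depends only on $s$ and $\alpha$. For $\rho^*$ every small $\eta$ is allowed, which proves Theorem 3.1(ii).

*Intermediate exponents.* By (4.11) and Lemma 4.4, $\Gamma(\rho^*)=\gamma_1$ and $\Gamma(\rho^{(\beta)})\to\gamma_1$ as $\beta\to\infty$. By the argument after (4.10), $\Gamma(\rho^{(\alpha)})=\gamma_0$. It remains to prove continuity in $\beta$.

The minimax risk is monotone in $\Sigma$, because independent noise can be added to the data. Replacing $\Sigma$ by $t^2\Sigma$, $t\ge1$, multiplies it by at most $t$, as one sees by using $t\hat f(Y/t)$. Normalising constants therefore do not affect $\Gamma$.

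Let $\Sigma_\beta$ be the covariance matrix of $w_*+|\omega|^{\beta-1}$. Fix $\alpha\le\beta<\beta'$ and put $A=(1+\beta')/\alpha$. For a unit vector $a\in\mathbb R^n$ we have $|\hat a|^2\le n$. At least half of $\int|\hat a|^2$ thus comes from $|\omega|>1/(4n)$, and
$$\int_{|\omega|\le n^{-A}}|\hat a|^2|\omega|^{\beta-1}d\omega\le Cn^{-\beta'}\le C\int|\hat a|^2|\omega|^{\beta'-1}d\omega.$$
For $|\omega|>n^{-A}$ the ratio of the two weights is at most $n^{A(\beta'-\beta)}$. Consequently
$$\Sigma_{\beta'}\preceq\Sigma_\beta\preceq Cn^{A(\beta'-\beta)}\Sigma_{\beta'},$$
so that $0\le\Gamma(\rho^{(\beta')})-\Gamma(\rho^{(\beta)})\le A(\beta'-\beta)/2$. The intermediate value theorem completes the proof of Theorem 3.2(ii). $\square$
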